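# A polynomial-time algorithm for topic identification under bounded conspiracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topic model of Seppänen, Bingham and Mannila, a 0–1 vector is the union of the attributes generated by its active topics. The model has θ-bounded conspiracy if each attribute has a primary topic and the other topics together have at most θ times its weight. Those authors conjectured that a model can be discovered from data when θ and the topic probabilities are low. We prove that every θ < 1 suffices and that θ = 1 does not. The topics need not be rare, and their joint distribution may be arbitrary and unknown, provided that their conditional probabilities are of the same order. Given a constant number of strong primary attributes per topic, our algorithm recovers the topics to any accuracy in polynomial time, from a sample that is logarithmic in the number of attributes. It needs no anchor attributes, no sparsity and no randomness in the weights. We also prove an identifiability theorem for the model.

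## 1 Introduction

A document, a market basket or a list of symptoms usually has several causes at once. Seppänen, Bingham and Mannila [1, 2] model such 0–1 data by hidden *topics*: each active topic generates some attributes at random, and we observe their union. The same model is known in medical diagnosis as a two-layer noisy-or network [3].

Topics are easy to find when each has attributes that no other topic generates, called core attributes, anchors or pure children. But a word tends to have a main meaning and several minor ones. To describe this, [1] introduced *θ-bounded conspiracy*. The authors conjectured that models with low θ and low topic probabilities are discoverable, supported this by experiments, and asked whether anything could be proved about identifiability.

In this paper we prove a strong form of the conjecture. The threshold is θ = 1. Below it the model can be learned in polynomial time to any accuracy, if the topics have comparable probabilities and a constant number of strong primary attributes each. The topics may be frequent, they may depend on each other in a way that has no short description, and every topic may generate every attribute.

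The difficulty is that a constant number of attributes reveals a topic only with a constant probability of error. The errors depend on all the other topics, so they leave a bias that more data does not remove. Our main tool is a randomized inverse for such errors whose variance does not grow with the number of topics. The inverse depends on the unknown parameters, but we show that using estimates in their place gives a contraction.

We next compare the result with earlier work. Kearns and Mansour [4] recover the structure of noisy-or networks with restricted weights and bounded fan-in. Halpern and Sontag [5] estimate the parameters of a known network. Jernite, Halpern and Sontag [6] also find the network, using quartets of attributes that have just one common parent. These methods use independent topics and zeros in the weight matrix.

Arora, Ge, Ma and Risteski [7] apply tensor decomposition to pointwise mutual information. They assume independent, equally probable topics, and weights that are random or satisfy certain spectral conditions. Their guarantee contains a systematic error that does not decrease with the sample size. The hypotheses of [6, 7] are not nested with ours, since they allow attributes with several equally strong topics.

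The closest work on dependent topics is that of Halpern, Horng and Sontag [8]. An expert supplies an exact anchor for each topic, and the error rates of the anchors must be known or estimable. Moments of the topics are then recovered by inverting a Kronecker product. For a general dependence structure, their estimate of the weights conditions on the whole Markov blanket of a topic. We also recover moments of the topics, but we have no anchors, no product structure and no bound on the Markov blankets. For linear topic models, dependent topics were handled by Arora, Ge and Moitra [9] using anchors. Bansal, Bhattacharyya and Kannan [10] relaxed anchors to "catchwords" when every document has a dominant topic.

Identifiability is usually derived from Kruskal's theorem [11], following Allman, Matias and Rhodes [12], and we do the same. Recent results that avoid pure children use a triangular pattern of zeros [13], restrict each attribute to two conditional probabilities [14], or exclude an exceptional set of parameters [15].

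Section 2 gives the model and the results. Section 3 constructs the inverse, Section 4 contains the algorithm, and Section 5 lists open problems.

## 2 Topic Models

Let $U$ be a set of $n$ attributes. A *$k$-topic model* consists of a distribution $\mu$ on $\{0,1\}^k$ and a $k\times n$ matrix $\mathbf Q$ of probabilities with no zero column. To sample a data vector $x$, we draw the active topics $t$ from $\mu$. Then we set each $x_A$ to 1 independently with probability

$$p_A(t)=1-\prod_{j=1}^k(1-Q_{j,A}t_j).$$

The model of [1] is the case in which $\mu$ is a product distribution.

Given $\theta$, we call $A$ a *primary attribute* of topic $i$ if

$$\sum_{j\ne i}Q_{j,A}\le\theta\,Q_{i,A},$$

and we call $q_A=Q_{i,A}$ its *weight*. For $\theta<1$ the topic $i$ is unique. The model has *θ-bounded conspiracy* if every attribute is primary for some topic. Write $u\oplus v=u+v-uv$ and $R_A(t)=1-\prod_{j\ne i}(1-Q_{j,A}t_j)$. Then $R_A$ does not depend on $t_i$, and

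$$p_A=(q_At_i)\oplus R_A,\qquad 0\le R_A\le\theta q_A. \tag{1}$$

A topic must have several attributes to be discoverable: with one topic and one attribute, we see only the product of the two parameters. We also need to keep topics from being copies of each other. For the algorithm we assume that, for some $s\in(0,1]$ and $\delta\in(0,1/2]$,

$$\delta s\le P(t_i=1\mid t_j,\ j\ne i)\le(1-\delta)s \tag{2}$$

for all $i$ and all values of the other topics. The scale $s$ may be as small as $1/k$, or smaller. For $s=1$, this is the unbiasedness condition used in learning graphical models [16].

**Theorem 1.** *For every $\theta<1$ and $\delta\in(0,1/2]$ there are positive constants $m$, $K$, $s_0$ and a randomized algorithm with the following property. Suppose that a model has θ-bounded conspiracy and satisfies (2), and that each topic has at least $m$ primary attributes of weight at least $\delta$. The algorithm is given $s$, an accuracy $\epsilon\in(0,1)$, and*

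$$N=\lceil K(\epsilon s)^{-7}\log n\rceil$$

*independent data vectors. With probability at least $1-1/n$ it returns $k$ and, up to the order of the topics, every $Q_{i,A}$ within $\epsilon$ and every $P(t_i=1)$ within $\epsilon s$. Its expected running time is at most $Kn^mN$, and at most $Kn^3N$ if $s\le s_0$.*

So low topic probabilities are used only to make the algorithm faster. For identifiability we need neither (2) nor a lower bound on the weights, and the attributes that are not primary may be arbitrary. The following theorem is proved in the Appendix.

**Theorem 2.** *For every $\theta<1$ there is a number $m(\theta)$, which can be taken to be 3 for $\theta\le1/8$, such that the following holds. Consider the models in which every topic has at least $m(\theta)$ primary attributes and has a positive probability of being the only active topic. Two such models with the same data distribution are equal up to the order of the topics. If $\mu$ has full support, the second model may instead be any model with at most $k$ topics.*

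The bound on $\theta$ is best possible. Also, the statistic used in [1], $\mathrm{lift}(A,B)=P(A,B)/(P(A)P(B))$, cannot by itself give exact recovery.

**Proposition 1.** *The following hold even for independent topics with arbitrarily low probabilities and arbitrarily many primary attributes.*

*(a) For $\theta=1$, the data distribution does not determine $\mathbf Q$.*

*(b) For $0<\theta<1$, the attribute frequencies and lifts do not determine the model.*

*Proof.* Split $U$ into two groups $X$ and $Y$.

(a) Let two topics of probability $\sigma$ each generate exactly $X$, and let a third topic of probability $2\sigma-\sigma^2$ generate exactly $Y$. The two groups then appear independently, each with probability $2\sigma-\sigma^2$. Exchanging the roles of $X$ and $Y$ changes $\mathbf Q$ but not the distribution.

(b) Take two topics, primary for $X$ and $Y$ respectively, and let the columns of $\mathbf Q$ be equal within each group. Such models contain an open subset of $\mathbb R^6$. They have only two distinct frequencies and three distinct lifts. By invariance of domain, a continuous map from an open subset of $\mathbb R^6$ to $\mathbb R^5$ is not injective. ☐

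## 3 Using Votes

Suppose that we observe statistics $y_1,\dots,y_k$ that are independent given $t$, with means $\pi_i(t)$ close to $t_i$. We want an unbiased estimate of a function of a few topics. Correcting $y_i$ requires the topics that conspire on it. These must be corrected in turn, and the corrections may lead back to topic $i$. The next proposition shows that this process converges.

We extend each function $g$ on $\{0,1\}^T$ to $\mathbb R^T$ so that it is affine in each variable. Then $E[g(y)\mid t]=g(\pi(t))$, where only the coordinates in $T$ are used. For a real or vector-valued function, $\|g\|$ is the largest $\ell_1$-norm of its values on 0–1 arguments. For a set $S_0$ of topics, $\langle t_{S_0}\rangle$ is the unit vector of $\mathbb R^{\{0,1\}^{S_0}}$ indexed by $t_{S_0}$.

**Proposition 2.** *Let $\rho>1$, $\beta=1-1/\rho$ and $0\le\eta<\beta/2$, and let $\pi_1,\dots,\pi_k$ be real functions of $t$. Suppose that for each $i$ there is a random pair $(e,J)$, with finitely many possible values, such that $e$ is a function of $t_i$ and $t_J$ only and*

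$$E\,e(t)=\pi_i(t)-t_i\ \text{ for all }t,\qquad E\big(\|e\|\rho^{2|J|}\big)^2\le\eta^2. \tag{3}$$

*Then for every set $S_0$ of topics there are a random set $T$ and a random function $g:\{0,1\}^T\to\mathbb R^{\{0,1\}^{S_0}}$ such that*

*(a) $E\,g(\pi(t))=\langle t_{S_0}\rangle$ for every $t$;*

*(b) $E\big(\|g\|\rho^{|T|}\big)^2\le\rho^{4|S_0|}$;*

*(c) the sum of the entries of $g(y)$ does not depend on $y$.*

*Proof.* We maintain two sets $T$ and $S$, which may overlap, and a vector-valued function $f(y_T,t_S)$. Its *value* is $[f](t)=f(\pi_T(t),t_S)$, and its *size* is $\|f\|\rho^{|T|+2|S|}$. We start with $T=\emptyset$, $S=S_0$ and $f=\langle t_{S_0}\rangle$. When $S$ is empty we return $g=f$.

Otherwise let $i$ be the least element of $S$, and define $f'$ and $d$ as follows.

- If $i\notin T$, obtain $f'$ by renaming the argument $t_i$ as $y_i$. This moves $i$ from $S$ to $T$. Put $d=f|_{t_i=1}-f|_{t_i=0}$.
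- If $i\in T$, obtain $f'$ by substituting $t_i$ for $y_i$. This removes $i$ from $T$. Put $d=f|_{y_i=0}-f|_{y_i=1}$.

In both cases $\|f'\|\le\|f\|$ and $\|d\|\le2\|f\|$, and passing to $f'$ lowers $|T|+2|S|$ by one. Since the functions are affine in each variable,

$$[f]=[f']-(\pi_i-t_i)[d]. \tag{4}$$

With probability $1/\rho$ we make a *plain step*, replacing $f$ by $\rho f'$. With probability $\beta$ we make a *correction step*: we draw a fresh pair $(e,J)$ for topic $i$, replace $f$ by $-ed/\beta$, and use the sets $T$ and $S\cup J$. Any $3k$ consecutive plain steps end the process, so it stops with probability 1.

A plain step does not increase the size. A correction step multiplies it by at most $2\|e\|\rho^{2|J|}/\beta$. So in expectation one step multiplies the squared size by at most $1/\rho+4\eta^2/\beta<1$. The initial size is $\rho^{2|S_0|}$, and Fatou's lemma gives (b).

By (4), the successive values $[f](t)$ form a martingale. Each is bounded by the size times a constant depending only on $\pi$. The martingale is therefore bounded in $L^2$, and its limit has the initial expectation. This is (a). Property (c) holds initially and is kept by plain steps, and after a correction step the entries sum to zero. ☐

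Sampling an inverse by a random process goes back to von Neumann and Ulam [17], and (3) is a signed relative of Kalikow's decomposition into functions of few variables [18]. What matters here is that the bound (b) does not involve $k$.

We now construct the statistics $y_i$. Until the end of Section 4 we assume the hypotheses of Theorem 1 and put

$$\gamma=\frac{\delta(1-\theta)}8,\qquad \Lambda=\ln\frac1\gamma,\qquad \rho=\Big(1+\frac{4\gamma^2}\Lambda\Big)^{1/8},\qquad \alpha=e^{-2\gamma^2M}.$$

The integer $M$ will be chosen last, and $m=4M$. For now we require $M\ge1/\gamma$ and $8\alpha<\beta^2$, where $\beta=1-1/\rho$. The letter $C$ denotes constants that depend on $\theta$ and $\delta$ but *not on $M$*.

Let $A$ be a primary attribute of $i$, and let $c_A$ be a number, called its *cut*. A column $\hat Q_{\cdot,A}$ of probabilities is *admissible* if

$$\hat Q_{i,A}\ge c_A+2\gamma,\qquad 1-\prod_{j\ne i}(1-\hat Q_{j,A})\le c_A-2\gamma. \tag{5}$$

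This implies $2\gamma\le c_A\le1-2\gamma$ and $\sum_{j\ne i}\hat Q_{j,A}\le-\ln(1-c_A+2\gamma)\le\Lambda$.

A *panel* for topic $i$ is a set $V$ of $M$ primary attributes of $i$, with cuts for which the true columns are admissible. Its *vote* $y$ is 1 if $\sum_{A\in V}x_A\ge\tau$, where $\tau=\sum_{A\in V}c_A$, and 0 otherwise. Let $\pi(t)=P(y=1\mid t)$. Hats denote quantities computed from $\hat{\mathbf Q}$ in place of $\mathbf Q$.

**Proposition 3.** *Let $V$ be a panel for topic $i$, and let the columns of $\hat{\mathbf Q}$ in $V$ be admissible. Then*

*(a) $|\pi(t)-\hat\pi(t)|\le\alpha\sum_{A\in V}|p_A(t)-\hat p_A(t)|$ for all $t$;*

*(b) $P(y\ne t_i)\le3M\alpha s$;*

*(c) $\hat\pi$ has a pair $(e,J)$ as in (3) with $\eta^2=2\alpha$. It can be drawn in time $O(Mk)$, and it is recognized to have $e=0$ except with probability at most $2\alpha^4$.*

*Proof.* (a) Change the probabilities from $p_A(t)$ to $\hat p_A(t)$ one at a time. The derivative of $P(y=1\mid t)$ in one of them is the probability that the other $M-1$ attributes have their sum in $[\tau-1,\tau)$. By (5), the mean of that sum is at least $\tau+2\gamma M-1$ if $t_i=1$, and at most $\tau-2\gamma M$ if $t_i=0$. Either way it is at least $\gamma M$ away from the interval, and Hoeffding's inequality bounds the derivative by $\alpha$.

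(b) If $t_i=1$, the vote errs with probability at most $\alpha$. If $t_i=0$, the argument of (a), comparing with all probabilities zero, gives $\pi(t)\le\alpha\sum_{A\in V}p_A(t)$. Now use $P(t_i=1)\le s$ and $Ep_A\le2s$.

(c) For each topic $j$ and each $A\in V$, open a wire from $j$ to $A$ independently with probability $\hat Q_{j,A}$. Let $x_A=1$ when an open wire reaches $A$ from an active topic. This makes the vote a random function of $t$ with mean $\hat\pi(t)$. Let $e$ be this function minus $t_i$, and let $J$ be the set of topics other than $i$ that have an open wire.

Suppose that at least $\tau$ attributes are wired to $i$ and fewer than $\tau$ are wired to other topics. Then $e$ is identically zero. By Hoeffding's inequality each of the two conditions fails with probability at most $\alpha^4$. Also $\|e\|\le1$ and $E\rho^{8|J|}\le\exp((\rho^8-1)\Lambda M)=\alpha^{-2}$. The Cauchy–Schwarz inequality gives $E\,\|e\|^2\rho^{4|J|}\le\sqrt{2\alpha^4\alpha^{-2}}\le2\alpha$. ☐

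So we can undo the errors of the votes exactly if we know $\mathbf Q$. With an estimate $\hat{\mathbf Q}$ a bias remains. A majority of three copies, as in von Neumann's restoring construction [19], makes the bias quadratic in the error of the estimate.

**Proposition 4.** *Suppose that we know four disjoint panels for each topic, and admissible columns $\hat Q_{\cdot,A}$ with $E(\hat p_A-p_A)^2\le\Delta$ for all attributes $A$ in these panels. Let $h$ be a 0–1 function of at most two topics. Let $w\ge0$ satisfy $\sum_jw_j\le\Lambda$, and let $z$ be either 1 or $1-x_B$ for some attribute $B$. From one data vector we can compute, in expected time at most $Cn$, a random number $Z$ with*

$$EZ^2\le C,\qquad \big|EZ-E[z\,h(t)\,e^{-w\cdot t}]\big|\le C(\alpha M)^2\Delta.$$

*Proof.* Draw a set $I$ containing each topic $j$ independently with probability $1-e^{-w_j}$. Let $h_I(t)$ be $h(t)$ if $t_I=0$, and 0 otherwise. Its mean over $I$ is $h(t)e^{-w\cdot t}$. It depends on a set $S_0$ of at most $|I|+2$ topics, and

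$$E\rho^{12|S_0|}\le\rho^{24}\exp((\rho^{12}-1)\Lambda)\le C. \tag{6}$$

Arrange the panels in four layers, each with one panel per topic, and choose three layers that do not contain $B$. For the chosen layers $l=1,2,3$, let $y^l$ be the vector of votes. Run Proposition 2 independently with the functions $\hat\pi^l$ and the set $S_0$ to obtain $(g^l,T^l)$. Put

$$Z=z\sum_{u_1,u_2,u_3\in\{0,1\}^{S_0}}g^1(y^1)_{u_1}\,g^2(y^2)_{u_2}\,g^3(y^3)_{u_3}\;h_I(\mathrm{maj}(u_1,u_2,u_3)),$$

where the majority is taken coordinatewise. Since $|Z|\le\prod_l\|g^l\|$, Proposition 2(b) and (6) give $EZ^2\le C$.

Fix $I$ and $t$. Then $z$ and the three vectors $g^l(y^l)$ are independent. By Proposition 2(a), the mean of $g^l(y^l)$ is $\langle t_{S_0}\rangle+v^l(t)$, where

$$v^l(t)=E\big[g^l(\pi^l(t))-g^l(\hat\pi^l(t))\big].$$

The entries of $v^l(t)$ sum to zero by Proposition 2(c). Moreover,

$$\|v^l(t)\|_1\le2\rho^{2|S_0|},\qquad \|v^l(t)\|_1\le2E\Big[\|g^l\|\sum_{j\in T^l}|\pi_j^l(t)-\hat\pi_j^l(t)|\Big].$$

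Apply Minkowski's inequality in $L^2(\mu)$ to the second bound. With Proposition 3(a) and $|T|\le\rho^{|T|}/(\rho-1)$, this gives

$$\big(E_t\|v^l(t)\|_1^2\big)^{1/2}\le C\rho^{2|S_0|}\,\alpha M\sqrt\Delta.$$

Now expand the conditional mean of $Z$ into eight terms. The term with no $v^l$ is $E[z\mid t]\,h_I(t)$. A term with exactly one $v^l$ vanishes, because the other two arguments fix the majority and the entries of $v^l$ sum to zero. Each remaining term contains at least two of the $v^l$. By the Cauchy–Schwarz inequality, its mean over $t$ is at most $C\rho^{6|S_0|}(\alpha M)^2\Delta$ in absolute value. Averaging over $I$ and using (6) proves the bound on the bias.

For the running time, record the steps of Proposition 2, and return $g=0$ at once if a draw is recognized to have $e=0$. If a run survives $r$ steps, of which $r'$ are corrections, put $N_r=2^{r'}$. Otherwise put $N_r=0$. Then $EN_r\le(1-\beta+4\alpha^4\beta)^r\le(1-\beta/2)^r$. If the run ends after $r$ steps, $g(y)$ has at most $N_r$ nonzero entries and can be evaluated recursively in time $O((r+1)N_rn)$. The resulting series converges, and the three runs are independent given $I$. ☐

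## 4 Finding the Topics

We first predict each attribute from the others. The predictions give the panels, and the panels give the parameters.

The first and last stages fit a noisy-or function by minimizing its matching loss [20]. For $u\ge0$ and $G\in[0,1]$, let

$$D(u,G)=\int_G^{e^{-u}}\Big(1-\frac Gv\Big)\,dv.$$

Then $D(u,G)\ge\frac12(e^{-u}-G)^2$. If $G=e^{-u}$ then $D=0$, and if $G\le e^{-u}$ then $D\le e^{-u}$. The derivative in $u$ is $G-e^{-u}\in[-1,1]$, and the second derivative lies in $[0,1]$.

Given a random 0–1 vector $\phi$, a random bit $\chi$ and a random $G\in[0,1]$, put

$$\Phi(w)=E[\chi\,D(w\cdot\phi,G)],\qquad \partial_l\Phi(w)=E[\chi\,\phi_l\,(G-e^{-w\cdot\phi})]. \tag{7}$$

We minimize $\Phi$ on the simplex $\{w\ge0,\ \sum_lw_l\le\lambda\}$ by the Frank–Wolfe method [21]. Step $r=0,1,\dots$ picks the vertex that is best for the estimated gradient, and moves a fraction $\kappa=2/(r+2)$ of the way towards it.

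Suppose that every partial derivative is estimated within $b$. By convexity and the bound on the second derivative, the quantity $\Psi=\Phi(w)-\min\Phi-2\lambda b$ changes in one step to at most $(1-\kappa)\Psi+\kappa^2\lambda^2/2$. Induction shows that after $r\ge1$ steps

$$\tfrac12E[\chi\,(e^{-w\cdot\phi}-G)^2]\le\Phi(w)\le\min\Phi+2\lambda b+2\lambda^2/r. \tag{8}$$

Every step of the algorithm uses fresh data. We assume for now that all sample estimates have their intended accuracy, and count the data at the end.

### 4.1 Predicting an Attribute

Define the constants

$$a=\Big\lceil\frac5{\gamma(1-\theta)}\Big\rceil^{-1},\qquad \zeta=\frac{\delta^{2/a}}8,\qquad \xi=\frac{a^2\zeta}{12},\qquad L=\ln\frac1\xi\ge\Lambda.$$

**Proposition 5.** *If $M$ is large enough, we can find for each attribute $A$ a function $\tilde p_A$ of the other attributes such that $E(\tilde p_A-p_A)^2\le6\xi s$.*

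*Proof.* Let $\phi$ list the indicators of all events $\sum_{B\in V}x_B\ge\tau$, where $V\subseteq U\setminus\{A\}$, $|V|=M$ and $\tau\in\{1,\dots,M\}$. Take $\chi=1$, $G=1-p_A$ and $\lambda=2L$. Given $t$, the attribute $x_A$ is independent of $\phi$. So we may replace $G$ by $1-x_A$ in the derivatives (7), and estimate them by sample means.

Each topic $j$ has $M$ primary attributes $B\ne A$ of weight at least $\delta$. With the cuts $(1+\theta)q_B/2$ they form a panel. We do not know this panel, but its vote $y_j$ is a coordinate of $\phi$.

Give $y_j$ the coefficient $v_j=\min(-\ln(1-Q_{j,A}),L)$. The coefficients of the non-primary topics of $A$ sum to at most $-\ln(1-\theta)\le L$, so $v$ lies in the simplex. We have $D(v\cdot t,G)=0$ unless the primary topic is active and its coefficient was truncated. In that case $D(v\cdot t,G)\le e^{-L}=\xi$. By Proposition 3(b),

$$\min\Phi\le E\,D(v\cdot y,G)\le\xi s+2L\cdot3M\alpha s\le2\xi s,$$

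provided that $6LM\alpha\le\xi$. Choose $b$ and $r$ so that the last two terms of (8) sum to at most $\xi s$, and put $\tilde p_A=1-e^{-w\cdot\phi}$. ☐

This is the only step whose running time has an exponent that depends on $M$. For rare topics it can be replaced by linear regression, which needs only the frequencies and lifts.

**Observation.** If $s$ and $1/M$ are at most $\xi/C$, then $\tilde p_A$ can be taken to be linear in the other attributes.

*Proof.* By (2), $P(t_j=t_l=1)\le s^2$ for $j\ne l$. For every attribute $B$,

$$0\le\sum_jQ_{j,B}t_j-p_B\le\sum_{j<l}Q_{j,B}Q_{l,B}t_jt_l,$$

and the right side has $L^2$-norm at most $2s$. Let $z_j$ be the average of $x_B/q_B$ over the panel of $j$ used above. It is within $(2s+\sqrt{2s/M})/\delta$ in $L^2$ of $(Wt)_j$, where the matrix $W$ has unit diagonal and nonnegative off-diagonal entries with row sums at most $\theta$.

The absolute row sums of $W^{-1}$ are at most $1/(1-\theta)$. Hence $\sum_jQ_{j,A}(W^{-1}z)_j$ is a linear form $v\cdot x$ that omits $x_A$ and satisfies

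$$\|v\|_1\le\frac1{4\gamma},\qquad E(v\cdot x-p_A)^2\le C(s+1/M)s\le\xi s.$$

For forms omitting $x_A$, the quantities $E(v\cdot x-x_A)^2$ and $E(v\cdot x-p_A)^2$ differ by a constant. It therefore suffices to minimize the first within $\xi s$ on this $\ell_1$-ball, which the Frank–Wolfe method does as before. ☐

### 4.2 Clustering the Attributes

By (1), the distribution of $p_A$ has a gap between $\theta q_A$ and $q_A$. It may have other gaps, caused by other topics. The correct gap is recognized by the fact that the part of the distribution below it reappears above it.

Let $\nu$ be the empirical distribution of $\tilde p_A$ in a sample large enough to give all interval probabilities within $\zeta s/2$. By Proposition 5 and Markov's inequality, $P(|\tilde p_A-p_A|>a)\le\zeta s/2$. So if $I'$ denotes an interval $I$ widened by $a$ at both ends,

$$P(p_A\in I)\le\nu(I')+\zeta s,\qquad \nu(I)\le P(p_A\in I')+\zeta s. \tag{9}$$

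We say that a point $q$ of the grid $\{0,a,2a,\dots,1\}$ *passes* if, for every $r$ in the grid,

$$\nu[\,q\oplus r-3a,\ \infty)\ \ge\ \delta s\,\nu[\,r-a,\ \theta q+a\,]-2\zeta s. \tag{10}$$

Let $\tilde q_A$ be the largest passing point, or 0 if there is none.

**Proposition 6.** *We have $\tilde q_A<q_A+\gamma$. If $q_A\ge\delta/2$, then also $\tilde q_A>q_A-a$.*

*Proof.* Let $i$ be the primary topic of $A$, and let $H(r)=P(R_A\ge r)$. Since $R_A$ does not depend on $t_i$, condition (2) gives

$$\delta sH(r)\le P(t_i=1,\ R_A\ge r)\le sH(r),\qquad P(t_i=0,\ R_A\ge r)\ge\delta H(r).$$

Suppose first that $q_A\ge\delta/2$ and $q\le q_A$. Then $\theta q+2a<q_A$, so $p_A\le\theta q+2a$ forces $t_i=0$ and $p_A=R_A$. By (9),

$$\nu[r-a,\ \theta q+a]\le H(r-2a)+\zeta s.$$

On the other hand, $t_i=1$ and $R_A\ge r-2a$ imply $p_A\ge q\oplus r-2a$. So the left side of (10) is at least $\delta sH(r-2a)-\zeta s$, and $q$ passes.

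Now let $q_A$ be arbitrary, and suppose that some $q\ge q_A+\gamma$ passes. For a grid point $r\le\theta$ we have $q\oplus r-q_A\oplus r\ge\gamma(1-\theta)\ge5a$. Thus $p_A\ge q\oplus r-4a$ implies $t_i=1$ and $R_A\ge r+a$. The left side of (10) is therefore at most $sH(r+a)+\zeta s$. Also $\nu[r-a,\theta q+a]\ge\delta H(r)-\zeta s$. Substituting both bounds in (10), we get

$$H(r+a)\ge\delta^2H(r)-4\zeta.$$

Start from $H(0)=1$ and iterate up to the first $l$ with $la>\theta$. Since $l\le1/a$, we obtain $H(la)\ge\delta^{2l}-16\zeta/3>0$. This contradicts $R_A\le\theta$. ☐

Call $A$ *strong* if $\tilde q_A\ge3\delta/4$, and *weak* otherwise. Give each strong attribute the cut $c_A=(1+\theta)\tilde q_A/2$.

**Corollary 1.** *Every attribute of weight at least $\delta$ is strong, and the true columns of the strong attributes are admissible. We can find $k$ and group the strong attributes by their primary topics.*

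*Proof.* The first claim follows from Proposition 6. A strong attribute has $q_A>3\delta/4-\gamma\ge\delta/2$, and hence $|\tilde q_A-q_A|\le\gamma$. Since $(1-\theta)\tilde q_A/2\ge3\gamma$, we get $q_A\ge c_A+2\gamma$ and $\theta q_A\le c_A-2\gamma$. This gives (5).

The indicator of $\tilde p_A>c_A$ therefore differs from the primary topic of $A$ with probability at most $\zeta s/2$. Two such indicators disagree with probability at most $\zeta s\le\delta s/8$ if their topics are the same. By (2), they disagree with probability at least $7\delta s/8$ if the topics differ. We estimate these probabilities within $\delta s/4$ and compare them with $\delta s/2$. ☐

Every cluster has at least $4M$ attributes, so we now know four disjoint panels for each topic.

### 4.3 Estimating the Parameters

Start with $\hat Q_{i,A}=1$ when $A$ is in the cluster of $i$, and with all other entries zero. The columns of the strong attributes are then admissible. We improve all columns in rounds. Let $b_0\in(0,1)$ be the sampling accuracy.

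**Proposition 7.** *Suppose that the strong columns of $\hat{\mathbf Q}$ are admissible and $E(\hat p_A-p_A)^2\le\Delta$ for all $A$. One round produces a new matrix whose strong columns are admissible, and for which*

$$E(\hat p_A-p_A)^2\le C\big((\alpha M)^2\Delta+b_0\big)\quad\text{for all }A.$$

*Proof.* Throughout the round we apply Proposition 4 with the old matrix. It lets us estimate each expectation of the form $E[z\,h(t)e^{-w\cdot t}]$ within $b=C(\alpha M)^2\Delta+b_0$.

Let $A$ be strong with primary topic $i$, and put $F=1-R_A$. Use (7) with

$$\phi=(t_j)_{j\ne i},\qquad \chi=1-t_i,\qquad G=1-p_A,\qquad \lambda=-\ln(1-c_A+2\gamma).$$

The derivatives are $E[(1-x_A)(1-t_i)t_j]-E[(1-t_i)t_je^{-w\cdot t}]$, so we can estimate them within $2b$. The true coefficients $-\ln(1-Q_{j,A})$ lie in the simplex, so $\min\Phi=0$. After $\lceil1/b_0\rceil$ steps put $\hat Q_{j,A}=1-e^{-w_j}$ for $j\ne i$, and $\hat F=e^{-w\cdot\phi}$. Neither $F$ nor $\hat F$ depends on $t_i$, so (2) and (8) give

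$$\delta\,E(\hat F-F)^2\le E[(1-t_i)(\hat F-F)^2]\le Cb.$$

For the primary weight we use the identity $E[t_i(1-x_A)]=(1-q_A)E[t_iF]$. Let $Y_1$ and $Y_2$ be our estimates of $E[t_i(1-x_A)]$ and $E[t_i\hat F]$. By (2), $E[t_i|\hat F-F|]\le Cs\sqrt b$. Hence for all $q\in[0,1]$,

$$\big|Y_1-(1-q)Y_2-(q-q_A)E[t_iF]\big|\le2b+Cs\sqrt b.$$

Let $\hat Q_{i,A}=\hat q$ minimize $|Y_1-(1-q)Y_2|$ on $[c_A+2\gamma,1]$. This interval contains $q_A$, and $E[t_iF]\ge\delta s(1-\theta)$. It follows that

$$|\hat q-q_A|\le\min(1,Cb/s)+C\sqrt b.$$

The new column is admissible by construction. Since $|\hat p_A-p_A|\le t_i|\hat q-q_A|+|\hat F-F|$,

$$E(\hat p_A-p_A)^2\le2s(\hat q-q_A)^2+2E(\hat F-F)^2\le Cb.$$

If $A$ is weak, then $q_A<\delta\le1/2$, and so $\sum_j-\ln(1-Q_{j,A})\le2\ln2\le\Lambda$. We use (7) with $\phi=t$, $\chi=1$, $G=1-p_A$ and $\lambda=\Lambda$, and put $\hat Q_{j,A}=1-e^{-w_j}$ for all $j$. The bound follows directly from (8). ☐

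The whole algorithm is as follows.

- Predict each attribute from the others (Proposition 5, or the Observation if $s\le s_0$).
- Estimate each primary weight by the test (10). Cluster the strong attributes by the agreement of their thresholded predictions, and choose four panels in each cluster. Give up if a cluster is too small.
- Repeat the round of Proposition 7, each time correcting the votes with the matrix from the previous round.

*Proof of Theorem 1.* The constants $C$ do not depend on $M$, and $\alpha M\to0$ as $M\to\infty$. So we can fix $M$ and $s_0$ to meet all the earlier requirements, and also $C(\alpha M)^2\le1/2$ in Proposition 7. A round then replaces $\Delta$ by $\Delta/2+Cb_0$. Starting from $\Delta=1$, after $\lceil\log_2(1/b_0)\rceil$ rounds we have $\Delta\le Cb_0$.

We pass from predictions to parameters using (2), in the manner of [16]. Fix $j$ and $A$, and write $G=1-p_A$ and $\hat G=1-\hat p_A$. Let $t^0$ and $t^1$ be $t$ with $t_j$ set to 0 and 1. Then

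$$(\hat Q_{j,A}-Q_{j,A})\,G(t^0)=G(t^1)-\hat G(t^1)+(1-\hat Q_{j,A})\big(\hat G(t^0)-G(t^0)\big).$$

We have $E\,G(t^0)\ge E\,G(t)\ge\delta(1-\theta)$. Both values of $t_j$ have conditional probability at least $\delta s$, so the right side has mean absolute value at most $E|\hat G-G|/(\delta s)$. Thus $|\hat Q_{j,A}-Q_{j,A}|\le C\sqrt{b_0}/s$. This is at most $\epsilon$ if $b_0$ is a small enough constant multiple of $(\epsilon s)^2$. Proposition 4 with $h=t_i$, $w=0$ and $z=1$ then gives $P(t_i=1)$ within $Cb_0\le\epsilon s$.

It remains to count data and time, with constants depending only on $\theta$ and $\delta$. Sections 4.1 and 4.2 take $O(1/s)$ steps, each needing accuracy of order $s$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, $O(s^{-2}\log(n/s))$ vectors per step suffice. Section 4.3 takes $O(b_0^{-1}\log(1/b_0))$ steps. Its estimators have bounded variance, so a median of means over $O(b_0^{-2}\log(n/b_0))$ vectors per step suffices. All attributes and coordinates share the vectors of a step, and a union bound makes the total failure probability at most $1/n$. The total is $O((\epsilon s)^{-7}\log n)$ vectors.

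Proposition 5 takes time $O(n^{M+1})$ per data vector, and so does evaluating its predictors. The Observation and all the other steps take expected time $O(n^3)$ per data vector. ☐

## 5 Concluding Remarks

We have shown that topics can be discovered in polynomial time when the primary topic of each attribute outweighs all its competitors together by a fixed margin, and that a tie is not enough. Independence of the topics is unnecessary, and their rarity is used only for speed.

The constants are large, and we make no claim about practical performance. For the general running time, the proof gives $m$ polynomial in $1/(\delta(1-\theta))$. For the fast version, $m$ and $1/s_0$ are exponential in such a polynomial.

Some questions remain. Do three primary attributes per topic suffice for every $\theta<1$? Can the exponent of the running time be made absolute for frequent topics? Can topic probabilities of very different orders be handled without increasing $m$? Topics with partly exclusive attributes, also proposed in [1], lie outside the present analysis.

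## Appendix

*Proof of Theorem 2.* We construct statistics that satisfy (3) however small the weights are, and then apply Kruskal's theorem. The constants of Sections 3 and 4 are not used here.

*A norm.* Fix $\rho>1$ and a topic $i$, and put $\beta=1-1/\rho$. Let $\|f\|_i$ be the minimum of $\sum_J\|f_J\|\rho^{2|J|}$ over all decompositions $f=\sum_Jf_J$ in which $i\notin J$ and $f_J$ depends only on $t_i$ and $t_J$. This norm is submultiplicative.

If $\|\pi_i-t_i\|_i\le\eta$, then (3) holds. Indeed, take an optimal decomposition, draw $J$ with probability proportional to $\|f_J\|\rho^{2|J|}$, and let $e$ be $f_J$ divided by that probability. (If $\pi_i=t_i$, take $e=0$.)

*One attribute.* Let $A$ be primary for $i$ with weight $q$. The statistic $x_A/q-\theta/2$ has conditional mean $u_A=p_A/q-\theta/2$. Let $J$ contain each $j\ne i$ independently with probability $Q_{j,A}$, and put $c=P(J\ne\emptyset)\le\theta q$. By (1),

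$$u_A-t_i=\sum_{J\ne\emptyset}\frac{P(J)}q\Big((1-qt_i)\max_{j\in J}t_j-\frac12\Big)-\frac12\Big(\theta-\frac cq\Big).$$

The bracket inside the sum is at most $1/2$ in absolute value. Also $E\rho^{2|J|}\le\exp((\rho^2-1)\theta q)$ and $q\le1$. Therefore

$$\|u_A-t_i\|_i\le\frac\theta2+\frac{E\rho^{2|J|}-1}{2q}\le r,\qquad\text{where } r=\frac{\theta+e^{(\rho^2-1)\theta}-1}2.$$

For $\theta\le1/8$ take $\rho=3/2$. Then $2r<0.3<\beta$, so Proposition 2 applies with a single attribute per topic. In this case put $d=1$.

*Several attributes.* For general $\theta<1$, choose $\rho>1$ so that $r<1/2$. Fix $r'\in(r,1/2)$, and fix $\eta'>0$ with $\eta'/(1-r/r')<\beta/2$. The closed complex discs of radius $r'$ about 0 and 1 are disjoint. By Runge's theorem, there is a polynomial $h$ with $|h(z)-\sigma|\le\eta'$ on the disc about $\sigma$, for $\sigma=0,1$. Averaging with the conjugate polynomial makes its coefficients real. Let $d$ be its degree, which depends only on $\theta$.

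Write $h(\sigma+z)-\sigma=\sum_lh_{\sigma,l}z^l$. Cauchy's estimate gives $|h_{\sigma,l}|\le\eta'(r')^{-l}$. Let $\Gamma$ be the unique symmetric polynomial in $d$ variables that is affine in each variable and satisfies $\Gamma(z,\dots,z)=h(z)$. By uniqueness,

$$\Gamma(\sigma+z_1,\dots,\sigma+z_d)-\sigma=\sum_lh_{\sigma,l}\,\bar e_l(z_1,\dots,z_d),$$

where $\bar e_l$ is the average of the products of $l$ distinct variables.

Apply $\Gamma$ to the statistics $x_A/q_A-\theta/2$ of $d$ primary attributes $A_1,\dots,A_d$ of topic $i$. The result $y_i$ has conditional mean $\pi_i=\Gamma(u_{A_1},\dots,u_{A_d})$. Taking $\sigma=t_i$ in the last identity and using submultiplicativity, we get

$$\|\pi_i-t_i\|_i\le\eta'\sum_l(r/r')^l<\beta/2.$$

*Uniqueness.* Put $m(\theta)=3d$. Split $U$ into three blocks, each containing $d$ primary attributes of every topic. Within a block the statistics $y_1,\dots,y_k$ are independent given $t$. By Proposition 2(a), with $S_0$ the set of all topics, every function of $t$ is the conditional mean of some function of that block. So the $2^k$ conditional distributions of the block are linearly independent.

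We use the following case of Kruskal's theorem [11]. If a three-way array equals $\sum_{l=1}^{\ell}a_l\otimes b_l\otimes c_l$ and each of the three families is linearly independent, then every expression of the array as a sum of at most $\ell$ rank-one arrays consists of the same $\ell$ terms.

The data distribution is such an array, with one term for each $t$ in the support of $\mu$. A term determines $\mu(t)$ as its total mass, and the vector $p(t)=(p_A(t))_{A\in U}$ through its marginals. Given two models of the stated class with the same distribution, apply the theorem to the one with the larger support. The two models then have the same set $\mathcal P=\{p(t):\mu(t)>0\}$, with the same masses.

The map $p$ is injective, since a primary attribute $A$ of $i$ has $p_A(t)\ge q_A$ exactly when $t_i=1$. The rows of $\mathbf Q$ belong to $\mathcal P$, because each topic can be active alone. Every nonzero $p(t)$ dominates some row coordinatewise. Row $i$ does not dominate any $p(t)$ with $t_j=1$ for some $j\ne i$, as a primary attribute of $j$ shows. So the rows are exactly the minimal nonzero elements of $\mathcal P$. This determines $k$ and $\mathbf Q$ up to the order of the topics, and then it determines $\mu$.

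Finally, let $\mu$ have full support, and let the second model be arbitrary with at most $k$ topics. It has at most $2^k$ terms, so by Kruskal's theorem it has the same $2^k$ terms. Hence it has $k$ topics and full support. Every nonzero element of $\mathcal P$ dominates one of its nonzero rows, and these rows lie in $\mathcal P$. Its $k$ rows must therefore be the $k$ minimal nonzero elements of $\mathcal P$, and the two models agree. ☐
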